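# Universal lower bounds on the spectral form factor of quantum dynamics with GUE noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent noise drawn from the Gaussian unitary ensemble (GUE) averages to a depolarizing channel whose distance from the Haar-random limit is set by the spectral form factor (SFF). We ask how far this distance can be reduced by adding an arbitrary static Hamiltonian $H_0$, deterministic or random, that is independent of the noise. Let $\sigma^2$ be the variance of the GUE matrix elements and $N$ the dimension. For every $N$ and $\sigma t\le 1$, we prove that the pure GUE has the smallest possible connected SFF. At all times, the connected SFF is at least $1-1/e$ times its GUE value. This factor improves to $1-o(1)$ as $N\to\infty$, uniformly in $H_0$ and $t$. As a result, the Haar channel has a noise threshold: a suitable $H_0$ realizes it exactly at time $t$ if $N\sigma^2t^2\le 1$, while for $N\ge3$ no $H_0$ does once $N\sigma^2t^2$ exceeds an explicit number that tends to $2.51\ldots$.

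## 1. Introduction

Controllable quantum devices suffer from coherent errors, in which the Hamiltonian is fixed during each experimental shot but varies between shots. Random-matrix ensembles provide solvable models of such noise. When the $N\times N$ Hamiltonian $H$ is drawn from an ensemble invariant under unitary rotations, the average evolution of an observable $A$ is depolarizing [1–3]:

$$
\mathbb E\big[e^{iHt}Ae^{-iHt}\big]=[1-f(t)]A+f(t)\frac{\operatorname{tr}A}{N}\mathbb 1,\qquad 1-f(t)=\frac{\mathcal R_2(t)-1}{N^2-1}. \tag{1}
$$

Here $\mathcal R_2=\mathbb E|Z|^2$ is the two-point spectral form factor (SFF), with $Z(t)=\operatorname{tr}e^{-iHt}$. Okyay, Hart, Nandkishore, and Friedman evaluated this channel for the Gaussian unitary ensemble (GUE) at every finite $N$ [1], and later treated time-reversal-symmetric noise [4]. They observed that the GUE channel never reaches the Haar-random value $f=1$, which corresponds to $\mathcal R_2=1$.

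One might hope to close this gap by adding a designed term to the Hamiltonian. Ruling this out requires a lower bound on the SFF that holds for every such term. Exact contour integrals are known for the GUE with an external source [5, 6], and for zero source they reduce to a Laguerre eigenvalue density [5, 7, 8]. Rigorous results on the ramp exist for particular models, including Wigner matrices at intermediate times [9] and a symmetry sector of a local Hamiltonian [10]. Bounds valid for arbitrary Hamiltonians constrain the decay of the SFF [11, 12], but do not force a ramp. We know of no earlier lower bound on the ramp that holds for every source, dimension, and time.

In this work, we provide such a bound. We consider

$$
H=H_0+G,\qquad P(G)\propto e^{-\operatorname{tr}G^2/2\sigma^2}, \tag{2}
$$

where the *source* $H_0$ is any time-independent Hermitian matrix, deterministic or random, that is independent of $G$. This covers any many-body Hamiltonian with GUE noise, the unitary Rosenzweig–Porter model, and any Gaussian ensemble whose covariance dominates that of $G$. We take $N\ge2$ and $t>0$ throughout, and define the connected SFF and the noise strength by

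$$
\mathcal K\coloneqq\mathbb E|Z|^2-|\mathbb EZ|^2\le\mathcal R_2,\qquad x\coloneqq\sigma^2t^2 . \tag{3}
$$

After a single-qubit warm-up in Sec. 2, we state our results in Sec. 3. The pure GUE minimizes $\mathcal K$ exactly, for every $N$, when $x\le1$. For all $x$, it minimizes $\mathcal K$ up to a factor that is at least $1-1/e$ and tends to one as $N\to\infty$. Exact minimality for $x>1$ and $N\ge3$ remains open.

The proofs appear in Sec. 4. We write $\mathcal K$ in terms of the impulse response of a lossless filter, extending a zero-source identity of Brézin and Hikami [5]. We then compare filters using Rogosinski's subordination argument from geometric function theory [13, 14]. The extremal role of coalescing eigenvalues has a precedent in Pták's problem on powers of contractions [15].

These bounds show that the failure to reach the Haar limit is robust. For $N\ge4$, consider the GUE at the first zero of $\mathbb EZ$, where $\mathcal R_2\to1.19\ldots$ at large $N$. No ensemble of the form (2) with at least that much noise has a smaller SFF.

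## 2. Noisy single-qubit channels

For a qubit, the comparison is explicit at all times. Take $H_0=\boldsymbol b\cdot\boldsymbol\sigma$ and $G=g_0\mathbb 1+\boldsymbol g\cdot\boldsymbol\sigma$, where $\boldsymbol\sigma$ is the vector of Pauli matrices and the four noise components are independent with variance $\sigma^2/2$. Then $Z=2e^{-ig_0t}\cos(rt)$ with $r=|\boldsymbol b+\boldsymbol g|$. Integrating in spherical coordinates gives

$$
\mathbb E\cos(kr)=e^{-k^2\sigma^2/4}\Big[\cos(kb)-\frac{k\sigma^2}{2b}\sin(kb)\Big],\qquad b=|\boldsymbol b| . \tag{4}
$$

Writing $\vartheta=bt$, we find

$$
\mathcal R_2=2+2e^{-x}\Big[\cos2\vartheta-x\frac{\sin2\vartheta}{\vartheta}\Big],\qquad \mathbb EZ=e^{-x/2}\Big[2\cos\vartheta-x\frac{\sin\vartheta}{\vartheta}\Big]. \tag{5}
$$

At $\vartheta=0$, this reproduces the qubit channel of Ref. [1]. Most of the oscillating terms cancel in the connected SFF,

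$$
\mathcal K=2-e^{-x}\Big[2+x^2\frac{\sin^2\vartheta}{\vartheta^2}\Big]. \tag{6}
$$

Thus $\mathcal K$ is smallest at zero field and never exceeds $2(1-e^{-x})$. The field can lower $\mathcal R_2$ only by cancelling the mean $\mathbb EZ$, and it increases the fluctuations in doing so.

## 3. Generic noisy channels

For general $N$ and $H_0=0$, the SFF is [1, 5, 7, 8]

$$
\mathcal R_2^{\rm GUE}(x)=e^{-x}L^{(1)}_{N-1}(x)^2+\mathcal V_N(x), \tag{7}
$$

$$
\mathcal V_N(x)\coloneqq\int_0^x\rho_N(y)\,dy,\qquad \rho_N(y)\coloneqq e^{-y}\sum_{j=0}^{N-1}L_j(y)^2, \tag{8}
$$

where $L_j^{(a)}$ are the Laguerre polynomials and $L_j=L_j^{(0)}$. The function $\mathcal V_N$ is the connected part. For orientation, the initial decay occurs at $x\sim1/N$, the ramp overtakes the oscillating term at $x\sim1$, and the plateau begins at $x\approx4N$.

### 3.1 Bounds on the connected SFF

**Theorem 1.** *The following bounds hold for every source $H_0$ independent of $G$.*

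*(a) If $x\le1$, then $\mathcal K\ge\mathcal V_N(x)$. For deterministic $H_0$, equality holds exactly when $H_0\propto\mathbb 1$.*

*(b) For every $x$, we have $\mathcal K\ge\mathcal V_N(\min\{x,1\})$ and*

$$
\mathcal K\ge\int_0^\infty e^{-y/x}\rho_N(y)\,dy\ge(1-e^{-1})\,\mathcal V_N(x).
$$

*(c) There are numbers $\epsilon_N\to0$, depending only on $N$, such that $\mathcal K\ge(1-\epsilon_N)\mathcal V_N(x)$ for every $x$.*

*(d) Among deterministic sources, taken modulo the identity, $H_0=0$ is a strict local minimizer of $\mathcal K$ for every $N$ and $x$. The supremum of $\mathcal K$ over these sources is $N(1-e^{-x})$.*

No assumption is made on the norm or density of states of $H_0$. The proof occupies Sec. 4.

### 3.2 Distance from the Haar limit

The trace of the average channel, viewed as a superoperator, equals $\mathcal R_2$. Hence the Haar channel $A\mapsto\operatorname{tr}(A)\mathbb 1/N$ requires $\mathcal R_2=1$ for any ensemble. For rotation-invariant ensembles, this condition is also sufficient by (1). Conjugating $H_0$ by an independent Haar unitary makes the ensemble rotation invariant without changing $\mathcal R_2$.

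Let $\mathcal R_{\min}(x)$ be the infimum of $\mathcal R_2$ over all sources, which may be tailored to the target time $t$. Define $x_{\rm H}$ by $\mathcal V_N(x_{\rm H})=1$, and let $\xi_N$ be the smallest zero of $L^{(1)}_{N-1}$.

**Theorem 2.**

*(a) If $x\le1$ is a zero of $L^{(1)}_{N-1}$, then $\mathcal R_{\min}(x)=\mathcal R_2^{\rm GUE}(x)$. If $N\ge4$, then $\mathcal R_{\min}(x)\ge\mathcal R_2^{\rm GUE}(\xi_N)$ for all $x\ge\xi_N$.*

*(b) If $N\to\infty$ and $Nx\to\infty$, then $\mathcal R_{\min}(x)/\mathcal V_N(x)\to1$.*

*(c) If $N\ge3$ and $x>x_{\rm H}$, no source gives the Haar channel at time $t$. If $x\le1/N$, some rotation-invariant source gives it exactly.*

*Proof.* (a) At a zero of $L^{(1)}_{N-1}$, the GUE value (7) equals the lower bound in Theorem 1(a). Since $L_3^{(1)}(0)=4$ and $L_3^{(1)}(1)=-1/6$, interlacing of zeros gives $\xi_N<1$ for $N\ge4$. The second claim then follows from Theorem 1(b).

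(b) The lower bound is Theorem 1(c). For the upper bound, take $H_0$ to be an independent GUE matrix. This shows that $\mathcal R_{\min}(x)\le\mathcal R_2^{\rm GUE}(x')$ for every $x'\ge x$, and in particular that $\mathcal R_{\min}\le N$.

Fix $0<\delta<1$, and suppose first that $(1+\delta)^2x\le4N$. The function $\chi(y)=ye^{-y/2}L^{(1)}_{N-1}(y)$ solves [16, Eq. (5.1.2)]

$$
\chi''+(N/y-1/4)\chi=0 .
$$

On $[x,(1+\delta)x]$, the coefficient is at least $\delta N/(4x)$. By Sturm comparison, this interval contains a zero $x'$ of $\chi$ once $Nx\ge4\pi^2/\delta^3$. Since $\mathcal V_N$ is concave (Sec. 4.1), we obtain $\mathcal R_{\min}(x)\le\mathcal V_N(x')\le(1+\delta)\mathcal V_N(x)$.

If instead $(1+\delta)^2x>4N$, then Lemma 4 and (23) below give $\mathcal V_N(x)\ge[1-o(1)]N/(1+\delta)^2$, and we use $\mathcal R_{\min}\le N$. Letting $\delta\to0$ proves the claim.

(c) For $N\ge3$, we have $\mathcal V_N(1)\ge\mathcal V_3(1)=3-21/(4e)>1$, so $x_{\rm H}<1$. Theorem 1(b) therefore gives $\mathcal R_2>1$ for $x>x_{\rm H}$.

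For $x\le1/N$, give $H_0$ the eigenvalues $2\pi j(L+\gamma/N)/t$, where $j=1,\dots,N$, $L$ is a large integer, and $\gamma\in[0,1]$. By (25) below, as $L\to\infty$,

$$
\mathcal R_2\to N(1-e^{-x})+e^{-x}\Big|\sum_je^{2\pi i\gamma j/N}\Big|^2 .
$$

This limit exceeds one at $\gamma=0$, and is strictly less than $Nx\le1$ at $\gamma=1$. For fixed large $L$, continuity gives a $\gamma$ with $\mathcal R_2=1$. Conjugating this source by a Haar unitary completes the construction. ∎

At large $N$, the standard Bessel limit of the Laguerre polynomials [5, 8, 16] gives

$$
\mathcal V_N\Big(\frac{z^2}{4N}\Big)\to\frac{z^2}{2}\big[J_0(z)^2+J_1(z)^2\big]-\frac z2J_0(z)J_1(z), \tag{9}
$$

and $2\sqrt{N\xi_N}$ tends to the first positive zero of $J_1$. Numerically,

$$
Nx_{\rm H}\to2.51\ldots,\qquad N\xi_N\to3.67\ldots,\qquad \mathcal R_2^{\rm GUE}(\xi_N)\to1.19\ldots .
$$

Thus, at large $N$, the fluctuations of $Z$ already exclude the Haar channel by the time its GUE mean first vanishes.

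### 3.3 Spectral rigidity

Because Theorem 1 is uniform in time, it also constrains level statistics on every energy scale. For real $\varphi\in L^2(\mathbb R)$ with Fourier transform $\tilde\varphi$, Plancherel's theorem gives

$$
\int\operatorname{var}\big[\operatorname{tr}\varphi(H-E)\big]\,dE=\frac1\pi\int_0^\infty|\tilde\varphi(t)|^2\,\mathcal K(t)\,dt . \tag{10}
$$

The left side is therefore at least $1-\epsilon_N$ times its pure-GUE value, for every $H_0$ and $\varphi$. This includes the energy-integrated number variance for windows of any width. If $\tilde\varphi$ is supported in $|t|\le1/\sigma$, the factor is exactly one.

## 4. Spectral form factors

We now prove Theorem 1. By the law of total variance, $\mathcal K\ge\mathbb E\operatorname{var}(Z\mid H_0)$, so it suffices to treat deterministic sources. Let $H_0$ have eigenvalues $a_j$, and set $\alpha_j=a_j/(\sigma^2t)$. Below, we regard the list $\alpha$ and the number $x$ as independent variables. We write $\hat g(s)=\int_0^\infty e^{-sy}g(y)\,dy$ for the Laplace transform.

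### 4.1 Exact representation

Define a rational function $\Theta_\alpha$ and its impulse response $\psi_\alpha$ by

$$
\Theta_\alpha(s)\coloneqq\prod_{j=1}^N\theta(s-i\alpha_j)=1-\hat\psi_\alpha(s),\qquad \theta(s)\coloneqq\frac{s-1/2}{s+1/2}. \tag{11}
$$

Since $|\Theta_\alpha|=1$ on the imaginary axis, it describes a lossless filter. In App. A, we show that

$$
\mathbb E\bar Z=\psi_\alpha(x),\qquad \mathcal K=V_\alpha(x)\coloneqq\int_0^\infty\min\{x,y\}\,|\psi_\alpha(y)|^2dy, \tag{12}
$$

$$
\int_0^\infty|\psi_\alpha|^2dy=\int_0^\infty y\,|\psi_\alpha|^2dy=N. \tag{13}
$$

In particular, $V_\alpha$ is increasing and concave in $x$. We also show that, for $\eta>0$,

$$
\Lambda_\alpha(\eta)\coloneqq\int_0^\infty(1-e^{-\eta y})|\psi_\alpha|^2dy=\int_{\mathbb R}\Big[1-\prod_ju_\eta(\omega-\alpha_j)\Big]\frac{d\omega}{2\pi}, \tag{14}
$$

where

$$
u_\eta(\omega)\coloneqq|\theta(\eta/2+i\omega)|^2=1-\frac{\eta}{\omega^2+(1+\eta)^2/4}. \tag{15}
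$$

Finally, let $\phi_j$ be the Takenaka–Malmquist functions of the filter. Then

$$
V_\alpha(x)=\sum_{j=1}^N\int_0^x|\phi_j|^2dy,\qquad \hat\phi_j(s)\coloneqq\frac{\prod_{l<j}\theta(s-i\alpha_l)}{s-i\alpha_j+1/2}. \tag{16}
$$

Since $V_\alpha$ is symmetric in the $\alpha_j$, (16) shows that deleting levels from the list can only decrease it. For $\alpha=0$, we have $\phi_j=e^{-y/2}L_{j-1}$ and $\psi_0=e^{-y/2}L^{(1)}_{N-1}$. Thus $V_0=\mathcal V_N$, and we recover (7).

### 4.2 Bound for all times

The arithmetic–geometric mean inequality gives

$$
\prod_ju_\eta(\omega-\alpha_j)\le\frac1N\sum_ju_\eta(\omega-\alpha_j)^N .
$$

We insert this into (14) and translate $\omega$ separately in each term, finding

$$
\Lambda_\alpha(\eta)\ge\Lambda_0(\eta)=\eta\int_0^\infty e^{-\eta y}\rho_N(y)\,dy . \tag{17}
$$

Equality requires all the $\alpha_j$ to coincide. Next, we use

$$
\min\{x,y\}\ge x(1-e^{-y/x})\ge(1-e^{-1})\min\{x,y\}
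$$

to obtain

$$
V_\alpha(x)\ge x\Lambda_\alpha(1/x)\ge x\Lambda_0(1/x)\ge(1-e^{-1})\mathcal V_N(x). \tag{18}
$$

This is the displayed bound in Theorem 1(b).

### 4.3 Exact bound for $\sigma t\le1$

To remove the constant in (18), we express $\Theta_\alpha$ as $\Theta_0$ composed with an analytic change of variable. The following half-plane version of Rogosinski's inequality [13] says that such a change can only delay or attenuate a signal. A proof appears in App. B.

**Lemma 3.** *Let $m$ and $w$ be analytic on $\mathbb C_+=\{\operatorname{Re}p>0\}$, with $|m|\le1$ and $\operatorname{Re}w(p)\ge\operatorname{Re}p$. If $g,g_0\in L^2(0,\infty)$ satisfy $\hat g=m\cdot(\hat g_0\circ w)$, then $\int_0^r|g|^2\le\int_0^r|g_0|^2$ for every $r>0$.*

We construct $w$ by a convexity argument familiar from the theory of starlike functions [14]. The function $h(p)=\operatorname{Log}(1+1/p)$ maps $\mathbb C_+$ conformally onto

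$$
\Omega=\{a+ib:\ |b|<\pi/2,\ a>-\ln\cos b\}.
$$

This region is convex, because $-\ln\cos b$ is a convex function. Hence

$$
w(p)\coloneqq h^{-1}\Big(\frac1N\sum_jh(p-i\alpha_j)\Big) \tag{19}
$$

is an analytic map of $\mathbb C_+$ into itself.

As $p\to+\infty$, we have $w(p)/p\to1$. The Herglotz representation of the positive harmonic function $\operatorname{Re}w$ then writes it as $\operatorname{Re}p$ plus the Poisson integral of a positive measure. Thus $\operatorname{Re}w(p)\ge\operatorname{Re}p$.

Since $\theta(p+1/2)=e^{-h(p)}$, the definition (19) gives

$$
\Theta_\alpha(p+1/2)=\Theta_0\big(w(p)+1/2\big).
$$

Moreover, $1-\Theta_\alpha(p+1/2)$ is the Laplace transform of $e^{-y/2}\psi_\alpha(y)$. Lemma 3 with $m=1$ therefore yields

$$
D(r)\coloneqq\int_0^re^{-y}\big(|\psi_0|^2-|\psi_\alpha|^2\big)dy\ge0\quad\text{for all }r\ge0. \tag{20}
$$

By (12) and (13), $V_\alpha(x)=Nx-\int_0^x(x-y)|\psi_\alpha|^2dy$. Subtracting the same expression for $\alpha=0$ and integrating by parts, we find

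$$
V_\alpha(x)-\mathcal V_N(x)=\int_0^x(x-y)e^yD'(y)\,dy=\int_0^x(1-x+y)\,e^yD(y)\,dy . \tag{21}
$$

For $x\le1$, the last integrand is nonnegative, which proves the inequality in Theorem 1(a).

If equality holds, then $D$ vanishes on $(0,x)$. The real-analytic functions $|\psi_\alpha|^2$ and $|\psi_0|^2$ then agree everywhere, so equality holds in (17) and all the $\alpha_j$ coincide. Conversely, a source proportional to the identity changes $Z$ only by a phase.

For $x>1$, monotonicity gives $V_\alpha(x)\ge V_\alpha(1)\ge\mathcal V_N(1)$. This completes the proof of Theorem 1(b).

### 4.4 Sharp bound at large $N$

For later times, we compare $V_\alpha$ with the semiclassical quantity

$$
S_\alpha(x)\coloneqq\int\min\{\tau_\alpha(\omega),x\}\frac{d\omega}{2\pi},\qquad \tau_\alpha(\omega)\coloneqq\sum_j\frac1{(\omega-\alpha_j)^2+1/4}. \tag{22}
$$

In physical units, $S_\alpha=\int\min\{\varrho(E),t/2\pi\}\,dE$. Here $\varrho$ is the level density of $H_0$, broadened by a Lorentzian of full width $\sigma^2t$. The following lemma is proved in App. C.

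**Lemma 4.** *Consider a sequence of nonempty finite lists $\alpha$, of any lengths, and numbers $x$. Then $V_\alpha(x)/S_\alpha(x)\to1$ in each of these cases:*

*(i) $x\to\infty$;*

*(ii) $x$ stays in a fixed interval $[1,X]$, and every $\alpha_j$ has at least $M$ members of the list within distance one, where $M\to\infty$.*

Let $\mathcal S_n$ denote $S_\alpha$ for a list of $n$ equal levels. For a list of $N$ zeros, $\tau_\alpha\le\min\{4N,N/\omega^2\}$ and $\int\tau_\alpha\,d\omega=2\pi N$. It follows that

$$
\min\{N,x/4\}\le\mathcal S_N(x)\le\frac2\pi\sqrt{Nx}. \tag{23}
$$

For any list of $n\le N$ levels, concavity of $\min\{\cdot,x\}$ and translation of $\omega$ give, as in Sec. 4.2,

$$
S_\alpha(x)\ge\mathcal S_n(x)\ge\frac nN\mathcal S_N(x). \tag{24}
$$

Suppose now that Theorem 1(c) fails. Then there are $\delta>0$ and a sequence with $N\to\infty$ along which $V_\alpha(x)<(1-\delta)\mathcal V_N(x)$. By part (a), $x>1$. Passing to a subsequence, either $x\to\infty$ or $x\in[1,X]$ for some fixed $X$. In both cases, Lemma 4 gives $\mathcal V_N/\mathcal S_N\to1$.

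If $x\to\infty$, then Lemma 4(i) and (24) give $V_\alpha\ge[1-o(1)]\mathcal S_N$, a contradiction.

If $x\in[1,X]$, divide the real line into unit intervals, and let $J$ be the number of intervals that contain a level. Set $\eta=1/x\le1$. On each occupied interval, the bracket in (14) is at least $\eta/2$, so (18) gives $V_\alpha\ge J/(4\pi)$. Our supposition and (23) then force $J=O(\sqrt N)$.

Now delete the levels in every interval that contains fewer than $M=N^{1/4}$ of them. This removes $O(N^{3/4})$ levels, and the remaining list $\alpha'$ satisfies the hypothesis of Lemma 4(ii). Using (16) and (24),

$$
V_\alpha\ge V_{\alpha'}=[1+o(1)]\,S_{\alpha'}\ge[1-o(1)]\,\mathcal S_N .
$$

This is again a contradiction, which proves Theorem 1(c).

### 4.5 Strong and weak sources

For the upper bound in Theorem 1(d), apply Lemma 3 with $w(p)=p$, $m(p)=\prod_{l<j}\theta(p-i\alpha_l)$, and $g_0(y)=e^{(i\alpha_j-1/2)y}$. This gives $\int_0^x|\phi_j|^2\le1-e^{-x}$, so $V_\alpha\le N(1-e^{-x})$ by (16).

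This value is approached when all the gaps $|\alpha_j-\alpha_l|$ diverge at fixed $N$ and $x$. The coefficients $c_m$ in (A.2) and (A.3) then tend to one, and

$$
V_\alpha(x)\to N(1-e^{-x}),\qquad \psi_\alpha(x)-e^{-x/2}\sum_je^{i\alpha_jx}\to0 . \tag{25}
$$

For weak sources, note that $V_\alpha(x)$ is smooth and symmetric in $\alpha$, and is unchanged by a common shift of the levels. Its expansion about $\alpha=0$ therefore has the form

$$
V_\alpha(x)=\mathcal V_N(x)+C(x)\sum_{j<l}(\alpha_j-\alpha_l)^2+O(|\alpha|^3), \tag{26}
$$

with $C=-\frac12\partial_{\alpha_1}\partial_{\alpha_2}V_\alpha|_{\alpha=0}$. By (12), $\hat V_\alpha(\eta)=\Lambda_\alpha(\eta)/\eta^2$. Differentiating (14) gives

$$
\hat C(\eta)=2\int\frac{\omega^2u_\eta(\omega)^{N-2}}{[\omega^2+(1+\eta)^2/4]^4}\frac{d\omega}{2\pi}.
$$

Now $\theta(s)^{N-2}/(s+1/2)^4$ is the Laplace transform of

$$
F(y)=e^{-y/2}q(y),\qquad q(y)=\frac{(N-2)!}{(N+1)!}\,y^3L^{(3)}_{N-2}(y).
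$$

We apply Plancherel's theorem and integrate by parts, using the triple zero of $F$ at the origin:

$$
\hat C(\eta)=2\int_0^\infty e^{-\eta y}\Big(F'-\frac\eta2F\Big)^2dy=\int_0^\infty e^{-\eta y}\big(F'^2-FF''\big)\,dy .
$$

Uniqueness of the Laplace transform gives

$$
C(x)=e^{-x}\big[q'(x)^2-q(x)q''(x)\big]=e^{-x}\sum_r\Big(\frac{q(x)}{x-r}\Big)^2, \tag{27}
$$

where $r$ runs over the roots of $q$ with multiplicity. These roots are real, and the positive ones are simple, so $C(x)>0$ for every $x>0$. This completes the proof of Theorem 1. For $N=2$, we find $C=x^4e^{-x}/12$, in agreement with (6).

## 5. Outlook

The exactly solvable channel of Ref. [1] is also an extremal one. Among ensembles containing an independent GUE term of given strength, the pure GUE has the smallest connected SFF for $\sigma t\le1$. It is also asymptotically optimal as $N\to\infty$, uniformly in time. Any rotation-invariant noise model that realizes the Haar channel with $N\ge3$ must therefore keep its GUE component at strength $\sigma^2t^2\le x_{\rm H}$.

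We conjecture that $\mathcal K\ge\mathcal V_N(x)$ for all $N$ and $x$. The qubit formula (6) and Theorem 1(c,d) support this, but we have not proved it for $x>1$ and $N\ge3$. The obstacle is the sign change of the weight $1-x+y$ in (21). We also give no rate for $\epsilon_N$, and we leave open the exact Haar threshold between $1/N$ and $x_{\rm H}$.

It would be useful to extend these bounds to the orthogonal and symplectic channels of Ref. [4], for which the determinantal formula of App. A is unavailable. Another direction is to bound the higher-point SFFs that determine the variance of the channel.

## Appendix A: Ensemble averaging

### A.1 Average over the eigenvalues

After rescaling $H$ by $\sigma^2t$, we have $\bar Z=\sum_me^{ix\lambda_m}$. Here the $\lambda_m$ are the eigenvalues of $\operatorname{diag}(\alpha)$ plus a GUE matrix with element variance $1/x$. For distinct $\alpha_j$, their symmetrized joint density is [5, 17]

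$$
\frac1{N!}\,\frac{\Delta(\lambda)}{\Delta(\alpha)}\det\Big[\sqrt{\frac{x}{2\pi}}\,e^{-x(\lambda_m-\alpha_n)^2/2}\Big]_{m,n},
$$

where $\Delta$ is the Vandermonde determinant. Hence the average of a bounded symmetric function $\Phi$ equals $\mathbb E[\Phi(\alpha+\zeta)\Delta(\alpha+\zeta)]/\Delta(\alpha)$, where the $\zeta_j$ are independent centered normal variables of variance $1/x$.

Because $\Delta$ is a harmonic polynomial, completing the square gives

$$
\mathbb E\big[e^{ik\cdot(\alpha+\zeta)}\Delta(\alpha+\zeta)\big]=e^{ik\cdot\alpha-|k|^2/2x}\,\Delta(\alpha+ik/x). \tag{A.1}
$$

Let $\boldsymbol e_m$ be the coordinate vectors. Taking $k=x\boldsymbol e_m$ and summing over $m$ yields $\mathbb E\bar Z=\psi_\alpha(x)$, with

$$
\psi_\alpha(y)=\sum_mc_me^{(i\alpha_m-1/2)y},\qquad c_m=\prod_{l\ne m}\frac{\alpha_m-\alpha_l+i}{\alpha_m-\alpha_l}. \tag{A.2}
$$

This agrees with the definition (11), since $\Theta_\alpha$ has residue $-c_m$ at $s=i\alpha_m-1/2$.

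Next, take $k=x(\boldsymbol e_m-\boldsymbol e_n)$ with $m\ne n$, and put $d=\alpha_m-\alpha_n$. Then

$$
\frac{\Delta(\alpha+i\boldsymbol e_m-i\boldsymbol e_n)}{\Delta(\alpha)}=c_m\bar c_n\frac{d(d+2i)}{(d+i)^2}=c_m\bar c_n\Big[1-\frac1{(1-id)^2}\Big].
$$

The last bracket vanishes at $d=0$, so the sum over $m\ne n$ may be extended to all pairs. Adding the $N$ diagonal terms of $|Z|^2$ and subtracting $|\psi_\alpha(x)|^2$ gives

$$
\mathcal K=N-\sum_{m,n}c_m\bar c_n\frac{e^{-[1-i(\alpha_m-\alpha_n)]x}}{[1-i(\alpha_m-\alpha_n)]^2}=N-\int_x^\infty(y-x)|\psi_\alpha(y)|^2dy . \tag{A.3}
$$

To allow repeated levels, write

$$
\psi_\alpha(y)=\oint e^{sy}[1-\Theta_\alpha(s)]\frac{ds}{2\pi i},
$$

with a contour in $\operatorname{Re}s\le-1/4$ that encloses the poles. This shows that $\psi_\alpha$ and its $\alpha$-derivatives are $O(e^{-y/4})$, locally uniformly in $\alpha$. The formula for $\mathbb E\bar Z$ and the integral formula (A.3) therefore extend to all $\alpha$ by continuity. The same bound justifies the differentiation in Sec. 4.5.

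### A.2 Sum rules

On the line $s=\eta/2+i\omega$ with $\eta\ge0$, Plancherel's theorem gives

$$
\int_0^\infty e^{-\eta y}|\psi_\alpha|^2dy=\int\Big[2\operatorname{Re}(1-\Theta_\alpha)-\big(1-|\Theta_\alpha|^2\big)\Big]\frac{d\omega}{2\pi}. \tag{A.4}
$$

The function $1-\Theta_\alpha(s)-N/(s+1)$ is analytic and $O(|s|^{-2})$ in the closed right half-plane, so its integral along this line vanishes. The first term of (A.4) thus contributes $N$.

At $\eta=0$, the second term vanishes, giving $\int|\psi_\alpha|^2=N$. Equation (A.4) then becomes (14). We divide (14) by $\eta$ and let $\eta\to0$, using $0\le1-\prod_ju_\eta\le\eta\tau_\alpha$ for dominated convergence. The result is

$$
\int_0^\infty y|\psi_\alpha|^2dy=\int\tau_\alpha\frac{d\omega}{2\pi}=N .
$$

This proves (13), and substituting it into (A.3) proves (12).

Finally, telescoping the product in (14) gives

$$
1-\prod_ju_\eta(\omega-\alpha_j)=\eta\sum_j|\hat\phi_j(\eta/2+i\omega)|^2 .
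$$

By Plancherel's theorem, $\Lambda_\alpha(\eta)/\eta$ is the Laplace transform of $\sum_j|\phi_j|^2$. By (12), it is also the Laplace transform of $V_\alpha'$. This proves (16).

## Appendix B: Subordination

We prove Lemma 3, following Rogosinski [13] and Elliott and Jury [18]. Let $H^2$ be the Hardy space of Laplace transforms of functions in $L^2(0,\infty)$, with the $L^2$ norm. Its reproducing kernel is $k_q(p)=1/(p+\bar q)$.

Put $v(p)=w(p)-p$, so that $\operatorname{Re}v\ge0$. Then

$$
\frac1{p+\bar q}-\frac1{w(p)+\overline{w(q)}}=\frac{v(p)+\overline{v(q)}}{p+\bar q}\cdot\frac1{w(p)+\overline{w(q)}}. \tag{B.1}
$$

The first factor on the right is a positive semidefinite kernel by Pick's theorem, and the second is a Gram kernel. Their product is positive semidefinite by the Schur product theorem. Hence $k_q\mapsto k_{w(q)}$ extends to a contraction on $H^2$, whose adjoint is composition with $w$. It follows that $\mathcal C:\Phi\mapsto m\cdot(\Phi\circ w)$ is a contraction on $H^2$.

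The subspace $e^{-rp}H^2$ consists of the transforms of functions that vanish on $(0,r)$. It is preserved by $\mathcal C$, because $e^{-rw}=e^{-rp}e^{-rv}$ and $|e^{-rv}|\le1$. Thus replacing $g_0$ by $g_0\mathbf 1_{(0,r)}$ does not change $g$ on $(0,r)$. Contractivity now gives $\|g\mathbf 1_{(0,r)}\|\le\|g_0\mathbf 1_{(0,r)}\|$. ∎

## Appendix C: Semiclassical limit

We prove Lemma 4 by first comparing Laplace transforms, and then applying Karamata's method of polynomial approximation.

### C.1 Laplace transforms

Define

$$
\Lambda^{\rm sc}_\alpha(\eta)\coloneqq\int\big(1-e^{-\eta\tau_\alpha(\omega)}\big)\frac{d\omega}{2\pi}.
$$

We claim that, in either case of the lemma and for each fixed integer $k\ge1$,

$$
\Lambda_\alpha(k/x)\big/\Lambda^{\rm sc}_\alpha(k/x)\to1. \tag{C.1}
$$

It suffices to show that the ratio of the two integrands tends to one uniformly in $\omega$. Set $\eta=k/x$ and $\kappa=\eta/2+\eta^2/4$. By (15),

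$$
-\ln u_\eta(\omega)=\int_{(1-\eta)^2/4}^{(1+\eta)^2/4}\frac{dr}{\omega^2+r}.
$$

The range of integration has length $\eta$ and lies within $\kappa$ of $1/4$.

Suppose that $\kappa\le\delta[(\omega-\alpha_j)^2+1/4]$ for all $j$, with $\delta<1$. The ratio of $-\sum_j\ln u_\eta(\omega-\alpha_j)$ to $\eta\tau_\alpha(\omega)$ then lies in $[(1+\delta)^{-1},(1-\delta)^{-1}]$. Since $1-e^{-z}$ is increasing, concave, and zero at the origin, the ratio of the integrands lies in the same interval.

In case (i), this applies to every $\omega$ with $\delta=4\kappa\to0$.

In case (ii), $\eta\in[k/X,k]$, and we put $R=M^{1/4}$. If $\omega$ is at distance at least $R$ from every level, we may take $\delta=\kappa/R^2\to0$. Otherwise, at least $M$ levels lie within distance $R+1$ of $\omega$. Both $-\sum_j\ln u_\eta(\omega-\alpha_j)$ and $\eta\tau_\alpha(\omega)$ are then at least

$$
\frac{M\eta}{(R+1)^2+(1+\eta)^2/4}\to\infty ,
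$$

so both integrands tend to one uniformly. This proves (C.1).

### C.2 Polynomial approximation

The function $z\mapsto\min\{-\ln z,1\}/(1-z)$ extends continuously to $[0,1]$. Fix $0<\delta<1$, and choose a real polynomial $P$ that approximates it uniformly within $\delta$.

Then $Q(y)=(1-e^{-y})P(e^{-y})$ is a polynomial in $e^{-y}$ that vanishes at $y=0$. It therefore satisfies

$$
Q(y)=\sum_{k=1}^nb_k(1-e^{-ky}),\qquad \big|Q(y)-\min\{y,1\}\big|\le\delta\min\{y,1\},
$$

where $n$ and the $b_k$ depend only on $\delta$. Integrating $xQ(y/x)$ against $|\psi_\alpha|^2dy$, and $xQ(\tau_\alpha/x)$ against $d\omega/2\pi$, gives

$$
\Big|V_\alpha-x\sum_kb_k\Lambda_\alpha(k/x)\Big|\le\delta V_\alpha,\qquad \Big|S_\alpha-x\sum_kb_k\Lambda_\alpha^{\rm sc}(k/x)\Big|\le\delta S_\alpha .
$$

Since $x\Lambda^{\rm sc}_\alpha(k/x)\le kS_\alpha$, (C.1) shows that the two sums, including their prefactors $x$, differ by $o(S_\alpha)$. Hence

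$$
|V_\alpha-S_\alpha|\le\delta(V_\alpha+S_\alpha)+o(S_\alpha).
$$

Letting $\delta\to0$ proves the lemma. ∎

## References

[1] M. Okyay, O. Hart, R. Nandkishore, and A. J. Friedman, *Exact analytic toolbox for quantum dynamics with tunable noise strength*, arXiv:2410.07321.

[2] M. Gessner and H.-P. Breuer, *Generic features of the dynamics of complex open quantum systems: Statistical approach based on averages over the unitary group*, arXiv:1301.1033.

[3] C. M. Kropf, C. Gneiting, and A. Buchleitner, *Effective dynamics of disordered quantum systems*, Phys. Rev. X **6**, 031023 (2016).

[4] M. Okyay, O. Hart, R. Nandkishore, and A. J. Friedman, *Exact analytic toolbox for quantum dynamics with tunable noise strength II: time-reversal symmetry*, arXiv:2612.45786.

[5] E. Brézin and S. Hikami, *Spectral form factor in a random matrix theory*, Phys. Rev. E **55**, 4067 (1997).

[6] H. Kunz and B. Shapiro, *Transition from Poisson to Gaussian unitary statistics: The two-point correlation function*, Phys. Rev. E **58**, 400 (1998).

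[7] K. Okuyama, *Spectral form factor and semi-circle law in the time direction*, J. High Energy Phys. **02** (2019) 161.

[8] P. J. Forrester, *Differential identities for the structure function of some random matrix ensembles*, arXiv:2006.00668.

[9] G. Cipolloni, L. Erdős, and D. Schröder, *On the spectral form factor for random matrices*, arXiv:2109.06712.

[10] M. Ippoliti, *Provable random-matrix spectral ramp in a static, geometrically local Hamiltonian*, arXiv:2606.30635.

[11] P. Martinez-Azcona and A. Chenu, *Analyticity constraints bound the decay of the spectral form factor*, Quantum **6**, 852 (2022).

[12] A. Vikram, L. Shou, and V. Galitski, *Proof of a universal speed limit on fast scrambling in quantum systems*, arXiv:2404.15403.

[13] W. Rogosinski, *On the coefficients of subordinate functions*, Proc. London Math. Soc. (2) **48**, 48 (1943).

[14] P. L. Duren, *Univalent Functions* (Springer, 1983).

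[15] V. Pták, *A maximum problem for operators*, Časopis Pěst. Mat. **109**, 168 (1984).

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975).

[17] K. Johansson, *Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices*, Commun. Math. Phys. **215**, 683 (2001).

[18] S. Elliott and M. T. Jury, *Composition operators on Hardy spaces of a half-plane*, Bull. London Math. Soc. **44**, 489 (2012).
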